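# The largest safe constant step in a trigonometric kernel interior-point method for CQP problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Touil, Chikouche and Benterki analyse their trigonometric kernel method for convex quadratic programming with a variable step, but also test it with constant steps. We call a constant step safe if it preserves strict feasibility on every problem with $n$ variables, from every starting point of the method with $xz\ge\mu e$. Let $p\ge2$ be the kernel parameter, $a=4\pi\,3^{-(p+5)/2}$, and $\tau\ge1$ the proximity threshold. For a fixed barrier update factor, large $n$ and $\sqrt n\le\tau/a\le n^{6/5}$, we prove that the largest safe step has the exact order
$$\frac1a\sqrt{\frac{\log p}{p}}\left(n+\frac\tau a\right)^{-\frac{p+2}{2(p+1)}},$$
uniformly in $p$. For $\tau=\sqrt n$, a step independent of $n$ therefore becomes safe at $p=\log_3n+2\log_3\frac{\log n}{\log\log n}+\mathcal O(1)$. For $\tau=an\ge1$ and a suitable $p$, full steps give a large-update method with $\mathcal O\Big(\sqrt{\frac{n\log n}{\log\log n}}\log\frac n\varepsilon\Big)$ iterations. With this threshold, no choice of $p\ge2$ and of a safe constant step gives a smaller order.

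**Subject Classification (2010):** *90C20, 90C25, 90C51.*

**Keywords:** *Interior-point methods, Convex quadratic programming, Kernel functions, Constant step, Lower bounds.*

## 1. Introduction

We consider the convex quadratic programming (CQP) problem
$$(PQ)\qquad\min\{c^Tx+\tfrac12x^TQx:\ Ax=b,\ x\ge0\}$$
and its dual
$$(DQ)\qquad\max\{b^Ty-\tfrac12x^TQx:\ A^Ty+z-Qx=c,\ z\ge0\},$$
where $Q$ is symmetric positive semidefinite. Two hypotheses are in force:

$(H_1)$: $A\in\mathbb R^{m\times n}$ has rank $m<n$.

$(H_2)$: Some feasible $(x,y,z)$ has $x>0$ and $z>0$.

Products and functions of vectors are taken componentwise, and $e$ is the vector of ones. Interior-point methods (IPMs) follow the feasible solutions of $xz=\mu e$ as $\mu$ decreases to zero. A large-update method multiplies $\mu$ by a fixed factor $1-\theta$ at each outer iteration.

Directions based on kernel functions (KFs) were developed in [3, 9]. Trigonometric KFs are treated in [4], and CQP in [5]. To our knowledge, the best published large-update bound in this framework is $\mathcal O(\sqrt n\log n\log\frac n\varepsilon)$ [3, 4, 7, 9], and it relies on a step recomputed at each iteration. The classical full-step methods need small updates [10]. Outside the kernel framework, Ai and Zhang [1] reach $\mathcal O(\sqrt n\log\frac n\varepsilon)$ with large updates by combining two directions with separate step lengths.

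Touil, Chikouche and Benterki [13] introduce a trigonometric KF with a parameter $p\ge2$ and state the bound $\mathcal O\big((p+1)n^{\frac{p+2}{2(p+1)}}\log\frac n\varepsilon\big)$. Their experiments use the constant steps $0.5$, $0.6$ and $0.7$, which their analysis does not cover, and every run succeeds. Their KF also has an unusual feature: the coefficient of its growth term is exponentially small in $p$, so that increasing $p$ shortens the direction while steepening the barrier. This suggests a question. *For which $n$ and $p$ does a constant step work on every problem?*

Theorems 3.1 and 4.1 answer it up to a constant factor in the step. They concern starting points with $xz\ge\mu e$, and the second assumes a fixed $\theta$, large $n$ and the range (4.1) of thresholds. In the setting of the experiments, they locate the critical $p$ up to an additive constant (Corollary 4.1). For a suitable threshold, they replace the factor $p+1$ in the bound of [13] by $\sqrt{p/\log p}$, and show that this is optimal for safe constant steps (Corollary 4.2). With $p$ of order $\log n$, this improves the published large-update bound by the factor $\sqrt{\log n\log\log n}$.

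The lower bounds of [2, 6, 12] concern the classical direction or the geometry of the central path, and do not give such a threshold. Our examples borrow the idea of repeated folding from constructions of Klee–Minty type [6]. They also use Minty's variables $x\pm z$ [8], and recover a problem from a prescribed trajectory, in the spirit of [11].

## 2. Search directions and constant displacement steps

The KF of [13] is
$$\varphi(t)=\frac a2(t^2-1)+\frac1p\left(\cot^p(l(t))-3^{-p/2}\right),\qquad l(t)=\frac{\pi t}{2t+1},\qquad a=\frac{4\pi}{3^{(p+5)/2}},\tag{2.1}$$
with $p\ge2$. Put $v=\sqrt{xz/\mu}$ and $\Phi(v)=\sum_i\varphi(v_i)$. The search direction is the unique solution of
$$A\Delta x=0,\qquad A^T\Delta y+\Delta z-Q\Delta x=0,\qquad z\Delta x+x\Delta z=-\mu v\varphi'(v).\tag{2.2}$$

**Constant-step algorithm for CQP**

> **Data:** $\tau\ge1$; $0<\varepsilon\le1$; $0<\theta<1$; a step $\alpha>0$; $\mu=1$; a strictly feasible $(x,y,z)$ with $\Phi(v)\le\tau$.
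>
> **While** $n\mu\ge\varepsilon$:
>
> 1. Set $\mu:=(1-\theta)\mu$.
> 2. **While** $\Phi(v)>\tau$: solve (2.2) and set $(x,y,z):=(x,y,z)+\alpha(\Delta x,\Delta y,\Delta z)$.

**Definition 2.1:** A strictly feasible starting point is *admissible* if $xz\ge e$ and $\Phi(v)\le\tau$. Given $n,p,\theta,\tau$, the step $\alpha$ is *safe* if all iterates satisfy $x>0$ and $z>0$, for every problem with $n$ variables, every admissible starting point and every $\varepsilon$.

The customary starting point, with $xz=e$, is admissible. We set
$$L=\frac{\log p}p,\qquad S=n+\frac\tau a,\qquad\alpha^*=\frac{\sqrt L}{a}\,S^{-\frac{p+2}{2(p+1)}}.\tag{2.3}$$

It is convenient to work with $w=v^2$ and $\beta=a\alpha$. Define
$$f(w)=\tfrac2a\varphi(\sqrt w),\qquad g(w)=w(1-f'(w)),\qquad R(w)=\beta g(w),\qquad r(w)=R(w)-\beta w,$$
and, for vectors,
$$F(w)=\sum_if(w_i),\qquad D(w)=\sum_i\frac{r(w_i)^2}{w_i}.$$
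Then $g(1)=1$, and the test $\Phi\le\tau$ reads $F\le2\tau/a$.

A move from $(x,z)>0$ to $(x+\delta x,z+\delta z)$, in any dimension, is a *$\beta$-step* if $z\,\delta x+x\,\delta z=\mu r(w)$. With $q=\delta x\,\delta z/\mu$, it satisfies
$$w^+=w+r(w)+q,\qquad q_i\le\frac{r(w_i)^2}{4w_i}.\tag{2.4}$$
It is *monotone* if $\sum_iq_i\ge0$. The negative and positive parts of $q$ then obey
$$\sum_iq_i^-\le\sum_iq_i^+\le D(w)/4.\tag{2.5}$$
Each inner iteration is a monotone $\beta$-step, because $\Delta x^T\Delta z=\Delta x^TQ\Delta x\ge0$.

### 2.1 *Properties of the kernel function*

We write $X\asymp Y$ if $X/Y$ lies between two positive absolute constants.

**Lemma 2.1:** *For $p\ge2$ and $w>0$, one has $g(w)>0$ and:*

(i) $p/6\le-wg'(w)/g(w)\le p$. *Hence* $(w'/w)^{p/6}\le g(w)/g(w')\le(w'/w)^p$ *for* $w\le w'$.

(ii) $g(w)^{1/p}\asymp w^{-1/2}$.

(iii) $0<f''(w)\le(p+1)g(w)/w^2$ *and* $(\sqrt w-1)^2\le f(w)\le wf'(w)^2$. *In particular,* $w\le2+2f(w)$.

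**Proof:** Let $w=t^2$ and $\vartheta=2l(t)\in(0,\pi)$. Differentiating (2.1) gives
$$g(w)=\frac{k(\vartheta)}a\cot^p\frac\vartheta2,\qquad k(\vartheta)=\frac{\vartheta(\pi-\vartheta)}{\pi\sin\vartheta}\in\left[\frac\pi4,1\right],$$
where the bounds on $k$ are the classical parabolic bounds for the sine. Since $t\,d\vartheta/dt=k\sin\vartheta$,
$$-\frac{wg'(w)}{g(w)}=\frac k2(p-\chi),\qquad\chi=\left(\frac{\sin\vartheta}\vartheta-\cos\vartheta\right)-\frac{\sin\vartheta}{\pi-\vartheta}.$$
For $\vartheta\le\pi/2$, $\chi$ is a difference of two numbers in $[0,1]$, and $\chi(\pi-\vartheta)=-\chi(\vartheta)$. Thus $|\chi|\le1$, which gives (i).

The function $t\cot l(t)$ is positive and continuous, with limits $1/\pi$ at zero and $\pi/4$ at infinity. Also $(k/a)^{1/p}\asymp1$. This gives (ii).

The bounds on $f''=-(g/w)'$ follow from (i). Finally, $\varphi'(t)=a(t-g(t^2)/t)$ shows that $\varphi''\ge a$. As $\varphi(1)=\varphi'(1)=0$, we get $\frac a2(t-1)^2\le\varphi(t)\le\varphi'(t)^2/(2a)$, which completes (iii). ∎

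Let $w_*$ be the unique solution of $60p\,R(w_*)=w_*$, and put
$$E=\frac{Lw_*}{5760},\qquad\underline w=\left(1-\frac L8\right)w_*.\tag{2.6}$$
The barrier begins to react strongly near the level $w_*$. The number $E$ will measure the second-order error that it can absorb in one step.

**Lemma 2.2:** *One has*
$$E\asymp L\beta^{\frac2{p+2}},\qquad\frac{\beta^2S}E\asymp\left(\frac\alpha{\alpha^*}\right)^{\frac{2(p+1)}{p+2}}.$$

**Proof:** Lemma 2.1(ii) gives $w_*\asymp(60p\beta)^{2/(p+2)}\asymp\beta^{2/(p+2)}$, which is the first relation. The second follows from (2.3) and $L^{1/(p+2)}\asymp1$. ∎

The next three lemmas assume
$$\beta\le3^{-p/5}/2000.\tag{2.7}$$

**Lemma 2.3:** *Under (2.7), one has:*

(i) $p\beta\le10^{-3}$, $w_*\le0.9$, $g(w_*)\ge2$ *and* $R(w_*)\le139E$.

(ii) $\underline w\ge0.95w_*$ *and* $R(\underline w)\le p^{1/4}R(w_*)$. *Hence* $R(w)/w\le p^{-3/4}/57$ *for* $w\ge\underline w$.

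(iii) *For $w\ge\underline w$, $r(w)$ has the sign of $1-w$, and $|r(w)|\le|1-w|/2$.*

(iv) *In a $\beta$-step, a component $w_i\ge\underline w$ satisfies $w_i^+\le w_i+2R(w_i)$ and $w_i^+\le\max\{w_i,1\}$. If $w_i^+>0$, then $x_i^+>0$ and $z_i^+>0$.*

**Proof:** We have $p3^{-p/5}<2$ and $p3^{-p/5}0.9^{-p}<4$. Hence $p\beta\le10^{-3}$ and $60pR(0.9)<0.9$, so $w_*\le0.9$. If $g(w_*)<2$, Lemma 2.1(i) would give $w_*>1/8$, whereas $w_*=60p\beta g(w_*)<0.12$. Also $R(w_*)=96E/\log p$. This proves (i).

Item (ii) follows from $L<0.37$ and $(1-L/8)^{-p}\le\exp(pL/4)=p^{1/4}$.

In (iii), the sign is clear because $g$ decreases. For the size there are three cases.

- If $w\ge1$, then $g(w)\ge w^{-p}$ gives $|r(w)|\le\beta(1+p)(w-1)$.
- If $w_*\le w\le1$, then $g(w)-1\le g(w)(1-w^p)$ gives $r(w)\le(\beta+pR(w))(1-w)\le(\beta+\frac1{60})(1-w)$.
- If $\underline w\le w<w_*$, then $r(w)\le\frac1{60}\le(1-w)/6$.

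For (iv), (2.4) gives $w_i^+\le w_i$ if $r(w_i)\le0$, and $w_i^+\le w_i+2r(w_i)$ otherwise. Now use (iii). The last assertion follows from $x_i^+/x_i+z_i^+/z_i\ge2-\beta>0$. ∎

## 3. Complexity of the algorithm with a constant step

The usual analysis bounds the direction over a whole level set of $\Phi$. We show instead that the iterates never reach the worst part of that set, by controlling how many components can lie below each level.

**Lemma 3.1:** *Assume (2.7). Start, in any dimension, from a positive point with $w\ge e$. Perform $\beta$-steps, each with $\sum_iq_i^-\le E$, and allow $\mu$ to be lowered at any time. Then every point reached is positive and satisfies*
$$w\ge\underline w\,e,\qquad D(w)\le2E+\beta^2\sum_i(1024+w_i).$$

**Proof:** Fix $t\ge w_*$ with $g(t)\ge2$, so that $t<1$. Put
$$V_t=\sum_i\max\{t-w_i,0\},\qquad\kappa=\frac{pR(t)}{12t}\le\frac1{720}.$$
For $0<w<t$, Lemma 2.1(i) gives
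$$r(w)\ge\tfrac12R(w)\ge\tfrac12R(t)(t/w)^{p/6}\ge\kappa(t-w).$$
For $w\ge t$, Lemma 2.3(iii) gives $w+r(w)\ge t$. So a step from a positive point takes $V_t$ to at most $(1-\kappa)V_t+E$, and lowering $\mu$ does not increase $V_t$. Since $V_t=0$ initially,
$$V_t\le\frac E\kappa=\frac{12Et}{pR(t)}.\tag{3.1}$$
For $t=w_*$, this says $V_t\le Lw_*/8$. Hence $w\ge\underline we$, the new point is positive by Lemma 2.3(iv), and the induction continues.

If $R(w_i)>2R(t)$, then $t-w_i>t(1-2^{-1/p})\ge t/(2p)$. By (3.1), there are at most $24E/R(t)$ such indices. Let $I=\{i:g(w_i)>4\}$. As $t$ varies, $2R(t)$ covers $[4\beta,2R(w_*)]$, so
$$\#\{i\in I:R(w_i)>\varrho\}\le\frac{48E}{\min\{\varrho,2R(w_*)\}}\qquad\text{for all }\varrho>0.$$
Multiplying by $2\varrho$ and integrating over $(0,R(\underline w))$ yields
$$\sum_{i\in I}R(w_i)^2\le(192+24\sqrt p)\,E\,R(w_*)\le1.9\,Ew_*.$$
Thus $I$ contributes at most $2E$ to $D(w)$. An index with $w_i\ge1$ contributes at most $\beta^2w_i$. Any other index has $1<g(w_i)\le4$, hence $w_i\ge1/64$, and contributes at most $1024\beta^2$. ∎

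Together with (2.5), the lemma gives the following by induction on the steps.

**Corollary 3.1:** *In Lemma 3.1, the condition on $q$ holds if every step is monotone and starts at a point where*
$$\beta^2\sum_i(1024+w_i)\le2E.\tag{3.2}$$
*At all these points, $D(w)\le4E$.*

**Lemma 3.2:** *Assume (2.7). A monotone $\beta$-step with $w\ge\underline we$ and $w^+\ge\underline we$ satisfies $F(w^+)\le(1-\beta/4)F(w)$.*

**Proof:** Consider one component and drop its index. Put
$$r=r(w)=-\beta wf'(w),\qquad\ell=f(w)-f(w+r),\qquad t=\min\Big\{1,\frac w{2pR(w)}\Big\}.$$
By Lemma 2.3, $t\ge p^{-1/4}$, and $w+r$ lies between $w$ and $1$. Lemma 2.1(iii) gives $f''\le1/(t\beta w)$ between $w$ and $w+r$. Therefore
$$\ell\ge f(w)-f(w+tr)\ge\frac t2\,\beta wf'(w)^2=\frac{t\,r^2}{2\beta w}.\tag{3.3}$$

We claim that $\ell\ge\beta f(w)/2$. For $t=1$, this follows from Lemma 2.1(iii). If $t<1$, then $g(w)/w>500$, and (3.3) gives $\ell\ge g(w)/(8p)$. On the other hand,
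$$f(w)\le\int_w^1\frac{g(s)}s\,ds\le\frac{6g(w)}p$$
by Lemma 2.1(i). So $\ell\ge f(w)/48$, and the claim holds.

On $[\underline w,\infty)$ we have $\beta|f'|\le p^{-3/4}/57$. By (2.5), adding $q$ to $w+r(w)$ raises $F$ by at most $p^{-3/4}D(w)/(114\beta)$. By (3.3), this is at most $\frac12\sum_i\ell_i$. Hence $F(w^+)\le F(w)-\frac12\sum_i\ell_i\le(1-\beta/4)F(w)$. ∎

**Theorem 3.1:** *There is an absolute constant $c_0>0$ with the following property. For all $n$, $p\ge2$, $\tau\ge1$ and $\theta\in(0,1)$, every step $\alpha\le c_0(1-\theta)^{2/3}\alpha^*$ is safe. From an admissible starting point, the algorithm then stops with $x^Tz\le4S\varepsilon/n$ after at most*
$$\left\lceil\frac4{a\alpha}\log\frac{2(1+an/\tau)}{1-\theta}\right\rceil\left(1+\frac1\theta\log\frac n\varepsilon\right)$$
*inner iterations.*

**Proof:** We have $\beta\le c_0S^{-1/2}\le c_0\sqrt a\le c_03^{-p/4}$, so (2.7) holds for small $c_0$. The exponent in Lemma 2.2 is at least $3/2$, so for small $c_0$ we also have
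$$1034\,\beta^2S/(1-\theta)\le2E.\tag{3.4}$$

Whenever $F\le2\tau/a$, Lemma 2.1(iii) gives $\sum_iw_i\le2n+2F\le4S$. This proves the bound on the final gap. Since $f'\le1$, it also gives $F\le4S/(1-\theta)$ just after each update of $\mu$.

At any point with $F\le4S/(1-\theta)$, the inequality $\sum_iw_i\le2n+2F$ and (3.4) imply (3.2). By induction, Corollary 3.1 and Lemma 3.2 apply to every inner iteration. The iterates stay positive, and each inner iteration multiplies $F$ by at most $1-\beta/4$. The first factor in the statement bounds the number of iterations needed to go from $4S/(1-\theta)$ to $2\tau/a$. The second bounds the number of outer iterations. ∎

The factor $1/(a\alpha)$ cannot be avoided on any problem.

**Lemma 3.3:** *Let $a\alpha<1$. Every run from an admissible starting point that stays positive and terminates has at least $\log\frac{n^2}{4S\varepsilon}\big/|\log(1-a\alpha)|$ inner iterations.*

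**Proof:** Summing (2.4), and using $g>0$ and $\sum_iq_i\ge0$, gives
$$(x^+)^Tz^+\ge(1-a\alpha)\,x^Tz.\tag{3.5}$$
The initial gap is at least $n$. The final gap is at most $4S\varepsilon/n$, as in the preceding proof. ∎

## 4. Examples on which longer steps fail

In this section $\theta$ is fixed and
$$\tau\ge1,\qquad\sqrt n\le\tau/a\le n^{6/5}.\tag{4.1}$$
Thus $3^{p/2}\le n^{6/5}$ and $p=\mathcal O(\log n)$. Constants may depend on $\theta$. Asymptotic notation refers to $n\to\infty$ and is uniform in $p$, $\tau$ and $\alpha$.

The idea is that a product $x_iz_i$ decreases when $x_i-z_i$ oscillates rapidly near zero. We create such an oscillation and use it to carry one product below $w_*$. The reaction of the barrier then makes another variable negative.

### 4.1 *Building a problem from its iterates*

Everything happens in the first outer iteration, where $\mu=1-\theta$. We divide $x$ and $z$ by $\sqrt\mu$, so that $w=xz$. Superscripts count inner iterations, and $\delta\sigma^j=\sigma^{j+1}-\sigma^j$ for any sequence $\sigma$.

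For a positive scalar pair $(x,z)$, put $u=x-z$ and $s=x+z=\sqrt{u^2+4w}$. Prescribe the initial product and the whole sequence $u$, called the *input*. The $\beta$-steps are then determined as long as the pair stays positive:
$$\delta x=\frac{r+x\,\delta u}s,\qquad\delta z=\frac{r-z\,\delta u}s,\qquad r=r(w).$$
We call $s$ the *output*. Direct calculation and the Cauchy–Schwarz inequality give
$$\delta s=\frac{2r+u\,\delta u}s,\qquad(\delta s)^2\le(\delta u)^2+\frac{r^2}w,\qquad q=\frac{(\delta s)^2-(\delta u)^2}4.\tag{4.2}$$
Also $q=(r^2+ru\,\delta u-w(\delta u)^2)/s^2$. So, whenever $|r|\le w$,
$$w^+\le w+|r|\left(2+\frac{|\delta u|}{\sqrt w}\right)-\frac{w\,(\delta u)^2}{u^2+4w}.\tag{4.3}$$
Under (2.7), this applies for all $w\ge\underline w$.

Define $\omega>1$ and $W$ by
$$nf(\omega)=\left(1-\frac\theta4\right)\frac{2\tau}a,\qquad W=\frac\omega{1-\theta}.\tag{4.4}$$
On $[1,\infty)$, the ratio $f(w)/w$ is increasing and at most $1$. With Lemma 2.1(iii), this gives $S/(2n)\le\omega\le4S/n$.

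The *base pair* has input $0$ and initial product $W$. Its output is denoted by $s_b$. A *couple* consists of a pair $(x,z)$ and its mirror image $(z,x)$, which has the opposite input and the same output.

**Lemma 4.1:** *Let $n$ pairs, consisting of couples and at least two base pairs, be positive at times $0,\dots,k$. For $\xi\in\mathbb R^{k+1}$, write $[\sigma]=\sum_{j=0}^k\xi_j\,\delta\sigma^j$. Suppose that*
$$\sum_{i=1}^n\left([s_i]^2-[u_i]^2\right)\ge0\qquad\text{for all }\xi.\tag{4.5}$$
*Then there is a problem satisfying $(H_1)$ and $(H_2)$ on which steps of length $\alpha$ along (2.2) produce these pairs at times $0,\dots,k+1$.*

**Proof:** Let $X$ and $Z$ have the columns $\delta x^j$ and $\delta z^j$. A couple contributes $\frac12(\delta s^j\delta s^{j'}-\delta u^j\delta u^{j'})$ to the entry $(j,j')$ of $X^TZ$, and a base pair contributes $\frac14\delta s_b^j\delta s_b^{j'}$. So $X^TZ$ is symmetric, and it is positive semidefinite by (4.5).

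Put $Q=(X^\dagger)^T(X^TZ)X^\dagger$, where $X^\dagger$ is the pseudoinverse. Since $X^TZ=Z^TX$ vanishes on $\ker X$, we have $X^T(Z-QX)=0$. Let the rows of $A$ be a basis of $(\operatorname{range}X)^\perp$. The base pairs move and are identical, so $0<m<n$. Then $AX=0$, and the columns of $Z-QX$ lie in the range of $A^T$.

Choose $b$ and $c$ so that $(\sqrt\mu\,x^0,0,\sqrt\mu\,z^0)$ is feasible. The conclusion follows from the uniqueness of the solution of (2.2). ∎

**Example 4.1:** Let $n\ge4$ and $\beta\ge4/(\theta\sqrt n)$. Take $n-2$ base pairs, and one couple with initial product $W$ and inputs $\pm\lambda(s_b-s_b^0)$, where $\lambda^2=(n-2)/2$. Then (4.5) holds. By (4.4), the starting point is admissible, and $F=nf(W)>2\tau/a$ after the first update. Since $r(W)\le-\theta\beta W$, one variable of the couple changes by
$$-\frac{(1+\lambda)|r(W)|}{2\sqrt W}\le-\sqrt W$$
in the first step. Its initial value is $\sqrt W$, so $\alpha$ is not safe.

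### 4.2 *A rapidly oscillating input*

We now assume that $\alpha\ge\alpha^*$, $\beta<4/(\theta\sqrt n)$ and $n$ is large. Then (2.7) holds, since $3^{p/5}\le n^{12/25}$. Lemma 2.2 gives $\beta/E=\mathcal O(n^{-1/4}\log n)$, and $W=\mathcal O(n^{1/5})$. Put
$$T=\left\lceil\frac{n^{1/50}W}E\right\rceil,\qquad N_0=\left\lfloor\frac E{1025\,\beta^2W}\right\rfloor,\qquad d=\left\lceil\log_{4/3}\frac1\beta\right\rceil,\qquad\nu=\frac\theta{100}.$$
For large $n$,
$$\frac{\beta W}E\le n^{-1/25},\qquad\beta T=o(1),\qquad ET=o(\sqrt n),\qquad d=\mathcal O(\log n),\qquad N_0\ge d.\tag{4.6}$$

Up to time $T+1$, the product $w$ of the base pair is $(1-o(1))W\ge\omega/(1-\theta/2)$. This has two consequences. First, $|\delta s_b|=|r(w)|/\sqrt w\ge\theta\beta\sqrt W/3$, so
$$\sqrt{N_0}\,|\delta s_b|\ge\nu\sqrt E.\tag{4.7}$$
Second, if $n-\mathcal O(\log n)$ coordinates are base pairs, then
$$F\ge(1-o(1))\,\frac{1-\theta/4}{1-\theta/2}\cdot\frac{2\tau}a>\frac{2\tau}a,\tag{4.8}$$
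so the inner loop does not end during this period.

A *chain* consists of $d$ pairs with initial product $W$, numbered $d,\dots,1$. Put $\sigma_d=\sqrt{N_0}\,s_b$. Pair $i$ has input $\sigma_i-\gamma_i$, where $\gamma_i$ is a constant, and its output is $\sigma_{i-1}$. When its product is small, its output is close to $|\sigma_i-\gamma_i|$. This folds the range of the sequence and nearly preserves its speed.

**Lemma 4.2:** *There is $K=K(\theta)\ge1$ such that, for large $n$, some chain has the following properties. It is positive up to time $T+1$, its last output $\sigma=\sigma_0$ satisfies $|\delta\sigma^j|\le2\sqrt E$ for $j\le T$, and the set*
$$G=\{0\le j<T:\ 0\le\sigma^j\le K\sqrt{w_*},\ \ |\delta\sigma^j|\ge\nu\sqrt E/2\}$$
*has at least $T/2$ elements.*

**Proof:** Consider any chain together with $N_0$ base pairs. By (4.2), the sum of their terms $q$ telescopes to $(\delta\sigma_0)^2/4$, so their joint steps are monotone. Condition (3.2) holds as long as all products are at most $W$. By induction, Corollary 3.1 and Lemma 2.3(iv) show that the pairs stay positive, their products stay in $[\underline w,W]$, and $D\le4E$. With (4.2), this gives, at all times and for every pair of the chain,
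$$|\delta\sigma_i|\le2\sqrt E,\qquad|r|/\sqrt w\le2\sqrt E.\tag{4.9}$$

Put
$$\Lambda_i=K(4/3)^i\sqrt{w_*}\quad(i\ge0),\qquad\eta_i=\frac\nu{100\,i^2},\quad h_i=\eta_i^4\Lambda_i^2\quad(i\ge1),$$
with $K$ so large that $h_i\ge w_*$ for all $i$. We choose $\gamma_d,\dots,\gamma_1$ in this order, together with sets of times $G_d\supset\dots\supset G_0$, so that on $G_i$
$$0\le\sigma_i\le\Lambda_i,\qquad|\delta\sigma_i|\ge\Big(\nu-16\sum_{i<i'\le d}\eta_{i'}\Big)\sqrt E\ge\frac\nu2\sqrt E.\tag{4.10}$$
We can take $G_d=\{0,\dots,T-1\}$, by (4.7) and because $\sigma_d\le\sqrt{w_*}/\beta\le\Lambda_d$.

Suppose that $G_i$ is given. The sequence $\sigma_i$ does not depend on $\gamma_i$. Averaging over $\gamma_i\in[\Lambda_i/3,2\Lambda_i/3]$, we find a value for which $|\sigma_i-\gamma_i|<\eta_i\Lambda_i$ at no more than $6\eta_iT$ times in $G_i$. We obtain $G_{i-1}$ by removing these times, and also those at which pair $i$ has product $w>4h_i$.

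At the remaining times, $s\le\frac23\Lambda_i+4\eta_i^2\Lambda_i\le\Lambda_{i-1}$ and $2\sqrt w/s\le4\eta_i$. By (4.2) and (4.9),
$$|\delta s|\ge|\delta u|-\frac{2\sqrt w}s\left(|\delta u|+\frac{|r|}{\sqrt w}\right)\ge|\delta u|-16\eta_i\sqrt E.$$
So (4.10) holds on $G_{i-1}$.

It remains to bound the number $n_i$ of times in $G_i$ with $w>4h_i$. Let $P=\max\{w,2h_i\}$ and $\varrho_i=R(h_i)+\beta W$. If $w\le h_i$, then $w^+\le2h_i$ by Lemma 2.3, and $P$ does not change. Otherwise $|r|\le\varrho_i$, and (4.3) shows that $P$ increases by at most $3\varrho_i$.

At each of the $n_i$ times, the term subtracted in (4.3) is at least
$$\frac{4h_i}{\Lambda_i^2+16h_i}\cdot\frac{\nu^2E}4\ge\frac{\eta_i^4\nu^2E}2=:\pi_i.$$
Since $\pi_i\le h_i$, we then have $P^+\le P+3\varrho_i-\pi_i$. The net decrease of $P$ is at most $W$, so $n_i\pi_i\le W+3T\varrho_i$. Using $R(h_i)\le139E(w_*/h_i)^{1/3}$ and (4.6), we obtain
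$$\sum_{i=1}^d\frac{n_i}T\le\frac{834}{\nu^2K^{2/3}}\sum_{i\ge1}\eta_i^{-16/3}\left(\frac34\right)^{2i/3}+\mathcal O(n^{-1/50}\log^9n).$$
The series converges, so the right side is below $1/4$ for large $K$ and $n$. As $\sum_i6\eta_i<1/4$, the set $G_0\subset G$ has at least $T/2$ elements. ∎

### 4.3 *Loss of feasibility*

**Theorem 4.1:** *For each $\theta\in(0,1)$ there are constants $C_0$ and $n_0$ with the following property. If $n\ge n_0$, $p\ge2$ and (4.1) holds, then no step $\alpha\ge C_0\alpha^*$ is safe.*

**Proof:** By Example 4.1, we may work under the assumptions of Section 4.2. Take $K$, $\sigma$ and $G$ from Lemma 4.2, and put $\zeta=\nu^2/(320K^2)$. Below, $\Gamma$ is a large integer depending only on $\theta$. The constants $C_0$ and $n_0$ are chosen after $\Gamma$.

*Step 1: The choice of a time.* Let $k+1$ maximize $|G\cap[0,j)|-j/4$ over $0\le j\le T$. The maximum is at least $T/4$. Hence
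$$k\in G,\qquad k+1\ge\frac T4,\qquad|G\cap[j,k]|\ge\frac{k+1-j}4\quad(0\le j\le k+1).\tag{4.11}$$

*Step 2: The problem.* We add two pairs. The first, denoted by $(u,s,w)$, has input and initial product
$$u=\Gamma(\sigma-\sigma^k),\qquad w^0=H\in[W,\,4\Gamma^2ET].$$
The second, denoted by $(\tilde u,\tilde s,\tilde w)$, has
$$\tilde u=\tfrac12(\sigma-\sigma^{k+1})+\Gamma^{-2}(s-s^{k+1}),\qquad\tilde w^0=W.$$
Put $M=2\Gamma^2+2$. Take one couple for each of these two pairs, $M/2$ couples for each pair of the chain, and $N=n-Md-4\ge n/2$ base pairs. The sum in (4.5) equals
$$(N-MN_0)[s_b]^2+2[\sigma]^2+2[s]^2+2[\tilde s]^2-2\left(\tfrac12[\sigma]+\Gamma^{-2}[s]\right)^2.$$
It is nonnegative if $MN_0\le n/2$. Since $N_0\le2nE/(\beta^2S)$, Lemma 2.2 ensures this for large $C_0$.

The starting point is admissible. Indeed, before the update all products are at least $\omega$, and
$$F\le(1-\theta/4)\frac{2\tau}a+2H\le\frac{2\tau}a$$
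by (4.1) and (4.6). By Lemma 4.1 and (4.8), the algorithm follows our pairs.

It therefore suffices to make one pair lose positivity by time $k+2$. If the first pair does so by time $k+1$ for some $H$, we replace the couple of the second pair by two base pairs, and the proof is finished. We may thus assume that the first pair is positive up to time $k+1$ for all $H$. It then depends continuously on $H$.

*Step 3: The first pair falls below $w_*$.* Put $\hat w=(1+\Gamma^{3/2}L)w_*$. As long as $w\ge\hat w$, Lemma 2.3(iv) gives $w\le H$. Also $|\delta u|\le2\Gamma\sqrt E\le\Gamma\sqrt{w_*}$. The term added in (4.3) is then at most
$$139E\left(\frac{w_*}{\hat w}\right)^{p/6}\left(2+\Gamma\sqrt{\frac{w_*}{\hat w}}\right)+(2+\Gamma)\beta H.\tag{4.12}$$
Since $L\ge1/(2p)$ and $(1+\Gamma^{3/2}/(2t))^t$ increases with $t$,
$$(\hat w/w_*)^p\ge(\Gamma^{3/2}/4)^2,\qquad(\hat w/w_*)^{p+3}\ge(\Gamma^{3/2}/10)^5.$$
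So the first term of (4.12) is $\mathcal O(\Gamma^{-1/4})E$. The second is $o(E)$ by (4.6). Their sum is at most $\zeta E/8$ for large $\Gamma$ and $n$.

At times in $G$, we have $|u|\le\Gamma K\sqrt{w_*}$ and $|\delta u|\ge\Gamma\nu\sqrt E/2$. The term subtracted in (4.3) is then at least $\nu^2E/(20K^2)\ge\zeta E$. If $w\ge\hat w$ up to time $k$, it follows from (4.11) that
$$w^k\le w^j+\zeta E-(k-j)\zeta E/8\qquad(0\le j\le k).\tag{4.13}$$
In the other direction, (2.4) and (4.2) give, whenever $w\le H$,
$$w^+\ge w-\beta H-\Gamma^2E\ge w-2\Gamma^2E.\tag{4.14}$$

For $H=4\Gamma^2ET$, (4.14) gives $\min_{j\le k}w^j\ge H/2>\hat w$. For $H=W$, this minimum is at most $\hat w$. Otherwise (4.13) with $j=0$ would give $w^k<0$, because $kE/W\to\infty$. By continuity, we can fix $H$ so that the minimum equals $\hat w$. Then (4.13) gives $w^k\le\hat w+E$.

Since $u^k=0$, inequality (4.3) yields, for large $\Gamma$,
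$$0<w^{k+1}\le\hat w+2E-\Gamma^2\nu^2E/16\le(1-6\Gamma L)w_*.$$
By Lemma 2.1(i),
$$2r(w^{k+1})\ge R(w^{k+1})\ge p^\Gamma R(w_*)\ge2^{\Gamma-1}w_*/60.$$
Moreover $|u^{k+1}|\le\Gamma\sqrt{w_*}$, so $s^{k+1}\le(\Gamma+2)\sqrt{w_*}$. For large $\Gamma$, (4.2) now gives
$$\delta s^{k+1}\ge\left(\frac{2^{\Gamma-1}}{60(\Gamma+2)}-\Gamma\right)\sqrt{w_*}\ge\Gamma^4\sqrt{w_*}.\tag{4.15}$$

*Step 4: The second pair loses positivity.* For $j\le k$, the bound on (4.12) gives $|r(w^j)|\le E$, so $|\delta s^j|\le3\Gamma\sqrt E$. For large $\Gamma$, it follows that $|\delta\tilde u^j|\le2\sqrt E$, and that $|\delta\tilde u^j|\ge\nu\sqrt E/8$ if $j\in G$. In particular, the second pair has $q\ge-E$. Lemma 3.1 in dimension one and Lemma 2.3(iv) show that it is positive, with $\underline w\le\tilde w\le W$, up to time $k+1$.

By (4.14), $w^j\le w_*+2\Gamma^2E(k+1-j)$. Use this in $s\le|u|+2\sqrt w$. For $j\in G\cap[0,k]$ and large $\Gamma$, we get
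$$|\tilde u^j|\le2K\sqrt{w_*}+\frac3\Gamma\sqrt{E(k+1-j)},$$
and hence
$$(\tilde u^j)^2\le B_j:=\Gamma w_*+\frac{E(k+1-j)}\Gamma.$$

Consider a time $j\le k$ with $\tilde w^j>B_j$. The term added in (4.3) is at most $3(139\,\Gamma^{-1/3}E+\beta W)\le\zeta E/8$. If $j\in G$, the term subtracted is at least $\nu^2E/320\ge\zeta E$.

For large $n$, we have $B_0\ge W$. Let $j\le k+1$ be the last time with $\tilde w^j\le B_j$. If $j\le k$, then $\tilde w^{j+1}\le B_j+w_*$ by Lemma 2.3. For $\Gamma\ge8/\zeta$, (4.11) then gives
$$\tilde w^{k+1}\le B_j+w_*-(k-j)\zeta E/8\le2\Gamma w_*.$$
The bound $\tilde w^{k+1}\le2\Gamma w_*$ also holds if $j=k+1$.

Finally, $\tilde u^{k+1}=0$, and $|\delta\tilde u^{k+1}|\ge\Gamma\sqrt{w_*}$ by (4.15). With $r=r(\tilde w^{k+1})$, we conclude that
$$\tilde w^{k+2}=\tilde w^{k+1}+r+\frac{r^2}{4\tilde w^{k+1}}-\frac{(\delta\tilde u^{k+1})^2}4\le\left(2\Gamma+1-\frac{\Gamma^2}4\right)w_*<0.$$
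Thus $\alpha$ is not safe. ∎

We first apply the two theorems to the threshold used in the experiments of [13].

**Corollary 4.1:** *Fix $\alpha>0$ and $\theta\in(0,1)$, let $\tau=\sqrt n$, and put*
$$p_n=\log_3n+2\log_3\frac{\log n}{\log\log n}.$$
*There is $C=C(\alpha,\theta)$ such that, for large $n$, the step $\alpha$ is safe if $p\ge p_n+C$, and is not safe if $2\le p\le p_n-C$.*

**Proof:** Since $S\ge\sqrt n/a$, we have $(\alpha^*)^2\le L/(a\sqrt n)$. For $p\ge\log_3n$, the two sides have the same order, because $S\le2\sqrt n/a\le2/a^2$. The quantity $L/(a\sqrt n)$ is of order one at $p=p_n$, and its logarithm has derivative at least $(\log3-1)/2>0$ for $p\ge2$. Condition (4.1) holds for $2\le p\le p_n$ and large $n$. Now apply Theorems 3.1 and 4.1. ∎

Next we take $\tau=an$, which is the usual large-update threshold $n$ for the normalized kernel $\varphi/a$. The final gap is then at most $8\varepsilon$.

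**Corollary 4.2:** *Fix $\theta$, and let $n$ be large, $p\ge2$ and $\tau=an\ge1$. From any admissible starting point, the safe step $c_0(1-\theta)^{2/3}\alpha^*$ takes*
$$\Theta\left(\sqrt{\frac p{\log p}}\;n^{\frac{p+2}{2(p+1)}}\log\frac n\varepsilon\right)\tag{4.16}$$
*iterations, and no safe constant step takes a number of smaller order. The least order over these values of $p$ is*
$$\Theta\left(\sqrt{\frac{n\log n}{\log\log n}}\,\log\frac n\varepsilon\right).\tag{4.17}$$
*It is attained at $p=\frac12\log n-1$. It is also attained by the full step $\alpha=1$ with $p=\log_3\frac{n\log n}{\log\log n}+C$, for a suitable $C=C(\theta)$.*

**Proof:** Here $S=2n$ and (4.1) holds. Theorem 3.1 gives the upper bound in (4.16). By Theorem 4.1, every safe step is smaller than $C_0\alpha^*$, so Lemma 3.3 gives the lower bound.

For $p\le\log n$, the inequality $n^{1/(p+1)}\ge\log n/(p+1)$ shows that (4.16) is at least of order (4.17). For $p\ge\log n$, the same follows from the monotonicity of $p/\log p$. The two orders agree when $p\asymp\log n$.

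For the last choice of $p$ and large $n$, we have $\alpha^*\asymp3^{C/2}$. So Theorem 3.1 applies to $\alpha=1$ if $C$ is large, and its bound has the order (4.17). ∎

### 4.4 *Comments*

- Inequality (3.5) holds from any starting point, and it nearly reproduces the counts in [13, Table 1]. There $n=3$, $p=2$, $a\approx0.2687$, and the initial gap is $1.918$. For $\theta=0.9$, the final $\mu$ is $10^{-9}$. By Lemma 2.1(iii), the final gap is at most $\mu(\sqrt n+\sqrt{2\tau/a})^2\approx2.83\cdot10^{-8}$. The steps $0.5$, $0.6$ and $0.7$ therefore need at least $125$, $103$ and $87$ inner iterations. The reported numbers are $134$, $110$ and $93$.

- For $\tau=\sqrt n$ and fixed $\theta$, these three steps are not safe in large dimension, either for $p=2$ or for the value $p=\frac12\log n-1$ recommended in [13]. Indeed, $p_n\sim\log_3n\approx0.91\log n$.

- The constants have not been optimized, and Theorem 4.1 says nothing about small $n$. Its examples are quadratic programs whose starting points may have two products larger than the others. We do not claim the same obstruction for linear programs, exactly central starting points or variable steps.
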